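# SELF-SIMILAR SCHEMES FOR COMPLEMENTARITY CONSTRAINTS OVER $p$-ORDER CONES: EXPONENTIAL BOUNDS ON THE NUMBER OF KKT POINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
Near a non-degenerate critical point of a mathematical program with complementarity constraints, componentwise smoothing has at most one critical point. We study how far this property extends from the orthant to the $p$-order cone in $\mathbb R^{k+1}$. We consider all schemes that rescale a fixed set, satisfy LICQ and a mild smoothness condition, and contain a continuous approximate copy of the complementarity set. Every such scheme has $\Omega(3^k/k)$ KKT points tending to the vertex if $1<p<\infty$, $p\neq2$, and $\Omega(2^k/\sqrt k)$ if $p\in\{1,\infty\}$. This happens for a dense subset of an open set of linear objectives, and the open set does not depend on the scheme. For rational or infinite $p$, a barrier smoothing generically matches these bounds up to a polynomial factor. For $p=2$ it generically has at most one KKT point.

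**KEYWORDS:** conic complementarity constraints, smoothing scheme, regularisation scheme, non-degeneracy, Morse inequalities.

**MSC:** 90C33, 90C31, 58E05.

**RESUMEN**
Estudiamos restricciones de complementariedad sobre el cono de orden $p$ en $\mathbb R^{k+1}$. Consideramos los esquemas que reescalan un conjunto fijo, cumplen LICQ y una condición débil de suavidad, y contienen una copia continua aproximada del conjunto de complementariedad. Para un subconjunto denso de un abierto de objetivos lineales, cada uno tiene $\Omega(3^k/k)$ puntos KKT que tienden al vértice si $1<p<\infty$, $p\ne2$, y $\Omega(2^k/\sqrt k)$ si $p\in\{1,\infty\}$. Para $p$ racional o infinito, estas cotas son óptimas salvo un factor polinomial. Para $p=2$, una suavización con barrera tiene genéricamente a lo sumo un punto KKT.

**PALABRAS CLAVE:** complementariedad cónica, suavización, regularización, no degeneración, desigualdades de Morse.

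## 1. INTRODUCTION

Let $K\subset\mathbb R^m$ be a proper cone (closed, convex, pointed and with interior points) and let $K^*$ be its dual. Given $C^2$ maps $f:\mathbb R^n\to\mathbb R$ and $r,s:\mathbb R^n\to\mathbb R^m$, consider

$$(\mathcal P):\quad\min f(x)\quad s.t.\quad (r(x),s(x))\in\mathcal C=\{(r,s)\in K\times K^*\mid\langle r,s\rangle=0\}.\tag{1.1}$$

For $K=\mathbb R^m_+$ this is the usual mathematical program with complementarity constraints (MPCC). Bouza, Quintana and Still [3] compare seven parametric approaches to it. After replacing $\tau$ by $\tau^2$ in three of them, all seven take the self-similar form

$$(\mathcal P^N_\tau):\quad\min f(x)\quad s.t.\quad(r(x),s(x))\in\tau N,\tag{1.2}$$

with a fixed closed set $N\subset\mathbb R^{2m}$. Their comparison singles out the componentwise smoothing $\mathcal Q_\tau$, which corresponds to $N=\{r,s\ge0,\ r_is_i=1\ \forall i\}$. Near a non-degenerate critical point of $\mathcal P$, its critical point is unique, if it exists, and non-degenerate, see [3, Theorem 4.3] and [4].

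Lämmel and Shikhman [13] prove the corresponding uniqueness for the KKT points of the Scholtes regularisation, under one more generic condition. They treat a disjunctive regularisation in [14]. These results agree with the Morse theory of [11], in which a non-degenerate C-stationary point attaches exactly one cell. Smoothing has also been studied over symmetric cones [18] and, for complementarity problems, over general cones [6].

We ask whether a good choice of $N$ preserves generic uniqueness, or at least a moderate count, over other cones. We know of no earlier lower bound on this count that holds for all schemes.

Let $\mu(N)$ be the least $\nu\in\mathbb N\cup\{\infty\}$ such that all linear functions in some open dense set have at most $\nu$ KKT points on $N$. Let $\mu(K)$ be the minimum of $\mu(N)$ over the admissible sets $N$ of Definition 2.1. Roughly, these are the sets that approximate $\mathcal C$, contain a continuous approximate copy of it and satisfy LICQ. The theorem of [3] gives $\mu(\mathbb R^m_+)=1$. Our main result concerns the cones

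$$K_p=\{(r_0,u)\in\mathbb R\times\mathbb R^k\mid\|u\|_p\le r_0\},\qquad m=k+1.$$

**Theorem 1.1.** *There are an absolute constant $\gamma>0$ and constants $C_p$ such that, for all $k\geq1$:*

*(a) $\mu(K_2)=1$.*

*(b) If $p\in\{1,\infty\}$, then $\gamma\,2^k/\sqrt k\le\mu(K_p)\le C_p\,k^6\,2^k$.*

*(c) If $1<p<\infty$ and $p\ne2$, then $\mu(K_p)\ge\gamma\,3^k/k$. If in addition $p$ is rational, then $\mu(K_p)\le C_p\,k^6\,3^k$.*

So, for rational or infinite $p$, the growth rate $\lim_k\mu(K_p)^{1/k}$ is exactly $1$, $2$ or $3$. The lower bound in (c) does not deteriorate as $p\to2$. For $k=20$ our proof gives $\mu(K_p)\geq 66\,512\,160$ for every $p\in(1,\infty)\setminus\{2\}$.

Several ingredients come from elsewhere. That a singular point can contribute many cells is a basic feature of stratified Morse theory [9]. Ranks of inclusion maps are used as in persistent homology [7]. Critical points of power sums with few distinct coordinates appear in [1]. The upper bounds use the Wronskian method of [16, 17, 12].

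Section 2 defines the schemes and relates $\mu$ to nonlinear problems. Section 3 proves the lower bounds and Section 4 the upper bounds. A counting lemma is proved in Appendix A.

We write $w=(r,s)$ for points and $\xi=(c,d)$ for the linear objective $\langle c,r\rangle+\langle d,s\rangle$. We put $t^{\langle a\rangle}=\operatorname{sgn}(t)|t|^a$, componentwise for vectors, and $\mathbf 1=(1,\dots,1)$. The symbol $H_*$ denotes singular homology over $\mathbb Z/2$, summed over all degrees.

## 2. PRELIMINARIES

Let $\Pi$ be the projection onto $K$. By Moreau's decomposition, $\Psi(z)=(\Pi z,\Pi z-z)$ is a homeomorphism from $\mathbb R^m$ onto $\mathcal C$, with inverse $(r,s)\mapsto r-s$. Hence $\varpi(r,s)=\Psi(r-s)$ is a positively homogeneous Lipschitz retraction of $\mathbb R^{2m}$ onto $\mathcal C$.

Put $\Xi=\operatorname{int}K^*\times\operatorname{int}K$. Each $\zeta\in\Xi$ satisfies $\langle\zeta,w\rangle\ge\kappa\|w\|$ on $\mathcal C$ for some $\kappa>0$.

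### 2.1. Admissible schemes

**Definition 2.1.** *A closed set $N\subset\mathbb R^{2m}$ is admissible for $K$ if:*

*(A1) $\operatorname{dist}(w,\mathcal C)=o(\|w\|)$ for $w\in N$, $\|w\|\to\infty$.*

*(A2) There is a continuous map $\iota:\mathcal C\to N$ with $\|\iota(w)-w\|=o(\|w\|)$ as $\|w\|\to\infty$.*

*(A3) Near each of its points, $N$ is given by finitely many $C^1$ equalities and inequalities satisfying LICQ. The points near which these functions are $C^2$ are dense in each stratum (set of points with the same active constraints).*

Conditions (A1) and (A2) imply $\tau N\to\mathcal C$. Condition (A2) is automatic when $\mathcal C\subset N$. It also holds for smoothings $r=\tilde\Pi(r-s)$ with $\tilde\Pi$ continuous and $\tilde\Pi(z)=\Pi z+o(\|z\|)$. The dimension of $N$ and the number of constraints are arbitrary.

All seven schemes of [3] satisfy (A1) and (A2). The four for which LICQ holds, $\mathcal P_\tau$, $\mathcal Q_\tau$, $\mathcal R^{\mathcal S}_\tau$ and $\mathcal R^{\mathcal{LF}}_\tau$, are admissible.

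By (A1), every $\xi\in\Xi$ is coercive on $N$, so $\mu(K)\ge1$. Exchanging $r$ and $s$ shows that $\mu(K^*)=\mu(K)$. Since $K_p^*=K_{p'}$ with $1/p+1/p'=1$, it is enough to prove Theorem 1.1 for $p\ge2$.

### 2.2. Stable objectives

Fix an admissible $N$. A KKT point is *non-degenerate* if the constraints are $C^2$ near it, the active inequalities have positive multipliers, and the Hessian of the Lagrangean is non-singular on the tangent space of the stratum. Such a point continues uniquely, as a $C^1$ function of the objective.

**Definition 2.2.** *An objective $\xi$ is stable if it has finitely many KKT points on $N$, all non-degenerate, and all nearby objectives have the same number of KKT points.*

**Lemma 2.1.** *Let $O$ be a non-empty open set of objectives, each with finitely many KKT points. If the number of non-degenerate KKT points is bounded on $O$, then $O$ contains a stable objective.*

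*Proof:* Let $\Lambda$ be the set of pairs $(w,\xi)$ such that $w$ is a KKT point of $\xi$. Let $\Lambda_0$ consist of the pairs for which the constraints are $C^2$ near $w$ and the active inequalities have positive multipliers. By (A3), $\Lambda_0$ is open and dense in $\Lambda$. It is a $C^1$ manifold of dimension $2m$. The projection $G(w,\xi)=\xi$ has rank $2m$ on it exactly at the non-degenerate pairs.

Choose $\xi\in O$ with the largest number $\nu$ of non-degenerate KKT points. Continue them as $\omega_1(\xi'),\dots,\omega_\nu(\xi')$ on a small open ball $V\subset O$ around $\xi$. The set

$$Z=\{(w,\xi')\in\Lambda\mid\xi'\in V,\ w\ne\omega_j(\xi')\text{ for all }j\}$$

is open in $\Lambda$. By maximality it contains no non-degenerate pair.

Suppose $Z\neq\emptyset$, and take a point of $Z\cap\Lambda_0$ where the rank of $G$ is largest. Near this point the rank is constant and less than $2m$. So some fibre of $G$ contains a curve, contrary to finiteness. Hence $Z=\emptyset$. □

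In particular, if $\mu(N)<\infty$, the stable objectives form an open dense set, and $\mu(N)$ is the largest number of KKT points among them. The next result transfers this count to nonlinear problems. Its hypotheses are MPCC-LICQ and MPCC-SOC at the vertex.

**Proposition 2.1.** *Let $r(\bar x)=s(\bar x)=0$ and let the Jacobian of $(r,s)$ at $\bar x$ have rank $2m$. Suppose that $f-\langle c,r\rangle-\langle d,s\rangle$ has zero gradient at $\bar x$, and that its Hessian is non-singular on the kernel of this Jacobian.*

*If $\xi=(c,d)$ has $\nu$ non-degenerate KKT points on $N$, then for small $\tau>0$ the problem $\mathcal P^N_\tau$ has $\nu$ distinct KKT points at distance $O(\tau)$ from $\bar x$. If $\xi$ is stable with exactly $\nu$ KKT points, there are no others in a fixed neighbourhood of $\bar x$.*

*Proof:* As in [3], take local coordinates $(w,y)$ with $w=(r(x),s(x))$ and $\bar x=0$. The point $(w,y)$ is a KKT point of $\mathcal P_\tau^N$ if and only if $\nabla_yf=0$ and $w/\tau$ is a KKT point of $\xi'=\nabla_wf(w,y)$ on $N$. For each continuation $\omega_j$ consider the system

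$$\xi'-\nabla_wf(\tau\omega_j(\xi'),y)=0,\qquad\nabla_yf(\tau\omega_j(\xi'),y)=0.$$

At $(\xi',y,\tau)=(\xi,0,0)$ its Jacobian in $(\xi',y)$ is block triangular, with non-singular diagonal blocks $I$ and $\nabla^2_{yy}f(0)$. The Implicit Function Theorem gives a locally unique solution, with $y=O(\tau)$ and $w/\tau\to\omega_j(\xi)$. If $\xi$ is stable, every KKT point near $0$ solves one of these systems. □

### 2.3. A Morse inequality

Let $\varphi$ be continuous on a complete metric space $X$, and put $X^\ell=\{\varphi\le\ell\}$. The *weak slope* of $\varphi$ at $w$ is the supremum of those $\sigma\geq0$ for which there is a continuous map $\mathcal H$ into $X$ with

$$\operatorname{dist}(\mathcal H(v,t),v)\le t,\qquad\varphi(\mathcal H(v,t))\le\varphi(v)-\sigma t$$

for all $v$ near $w$ and all small $t\ge0$.

**Theorem 2.1. (cf. [8])** *Suppose that the weak slope vanishes at only finitely many points $w_j$, and that every sequence along which it tends to $0$ has a convergent subsequence. If $\ell<\ell'$ differ from all $\ell_j=\varphi(w_j)$, then*

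$$\dim H_*(X^{\ell'},X^\ell)\le\sum_j\dim H_*(X^{\ell_j},X^{\ell_j}\setminus\{w_j\}).$$

**Lemma 2.2.** *Let $\xi$ be stable with $\nu$ KKT points, and put $N^\ell=\{w\in N\mid\langle\xi,w\rangle\le\ell\}$. If all KKT values lie in $(\ell,\ell')$, then $\dim H_*(N^{\ell'},N^\ell)\le\nu$.*

*Proof:* Let $\delta(w)$ be the distance from $\xi$ to the cone of objectives that have $w$ as a KKT point. This cone is dual to the tangent cone of $N$ at $w$. So, if $\delta(w)>0$, the tangent cone contains a unit vector $v$ with $\langle\xi,v\rangle=-\delta(w)$. Translation along $v$, in a $C^1$ chart that makes the active constraints coordinates, shows that the weak slope of $\xi|_N$ at $w$ is at least $\delta(w)$.

By stability, all KKT points of objectives near $\xi$ lie in one bounded set. Outside this set $\delta$ is bounded away from $0$. Thus Theorem 2.1 applies, and the points of zero weak slope are KKT points. By the Morse lemma for constrained problems [10, Chapter 3], each non-degenerate KKT point contributes $1$ to the sum. □

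## 3. THE KKT POINTS THAT NO ADMISSIBLE SCHEME AVOIDS

We first reduce the lower bound to a property of $\mathcal C$ alone. Then we check this property for each cone.

Fix $\zeta\in\Xi$ and put $L=\{w\in\mathcal C\mid\langle\zeta,w\rangle=1\}$.

**Definition 3.1.** *A point of $L$ is a Morse contact of $\xi_0$ if, in some topological chart $(z^+,z^-)$ of $L$ centred at it, the function $\langle\xi_0,\cdot\rangle$ equals $\|z^+\|^2-\|z^-\|^2$.*

Note that all Morse contacts lie on the same level, $0$.

**Theorem 3.1.** *Let $K$ be a proper cone, and suppose that some $\xi_0$ has $M$ Morse contacts. Then there is a non-empty open set $O$ with the following property. For every admissible $N$, the objectives that have infinitely many KKT points or at least $M/2$ non-degenerate ones are dense in $O$. In particular, $\mu(K)\ge M/2$.*

*Proof:* Put $L_t=\{w\in L\mid\langle\xi_0,w\rangle<t\}$ and

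$$U_t=\{w\in\mathcal C\mid\langle\xi_0-t\zeta,w\rangle<0\}\cong L_t\times(0,\infty).$$

**Step 1: the contacts give independent classes.** Take disjoint charts around the contacts, each containing the box $\|z^\pm\|\le\rho$. Fix $\delta>0$ with $3\delta<\rho^2$. In the $j$-th box let $D_j^-=\{z^+=0\}$ and $D_j^+=\{z^-=0\}$, and put $D^+=\bigcup_jD_j^+$.

Each disc $D_j^-$ is a relative cycle of $(L_\delta,L_{-3\delta})$. Excision to the open sets $\{\|z^+\|^2<3\delta,\ \|z^-\|<\rho\}$ shows that these discs form a basis of $H_*(L_{3\delta},L_{3\delta}\setminus D^+)$. Since $L_{-\delta}$ misses $D^+$, we get

$$\operatorname{rank}\big(H_*(U_\delta,U_{-3\delta})\to H_*(U_{3\delta},U_{-\delta})\big)\ge M.\tag{3.1}$$

**Step 2: half of them persist on one side of $\xi_0$.** For $i=1,2,3$, consider the exact sequence of a triple

$$A_i=H_{*+1}(\mathcal C,U_{i\delta})\to B_i=H_*(U_{i\delta},U_{(i-4)\delta})\to E_i=H_*(\mathcal C,U_{(i-4)\delta}).$$

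The elements of $B_1$ that vanish in $E_2$ form a subspace of codimension at most $\operatorname{rank}(E_1\to E_2)$. Their images in $B_2$ come from $A_2$. Therefore

$$\operatorname{rank}(B_1\to B_3)\le\operatorname{rank}(E_1\to E_2)+\operatorname{rank}(A_2\to A_3).$$

By (3.1), one of the choices $(t,t')=(-3\delta,-2\delta)$ and $(t,t')=(2\delta,3\delta)$ satisfies

$$\operatorname{rank}\big(H_*(\mathcal C,U_t)\to H_*(\mathcal C,U_{t'})\big)\ge M/2.\tag{3.2}$$

Put $\xi^+=\xi_0-t\zeta$, $\xi^-=\xi_0-t'\zeta$ and $O=(\xi^-+\Xi)\cap(\xi^+-\Xi)$. This set is open and contains $(\xi^++\xi^-)/2$.

**Step 3: transfer to $N$.** Suppose that the density claim fails for $N$. By Lemma 2.1 there is a stable $\xi\in O$ with $\nu<M/2$ KKT points.

Choose $\kappa>0$ with $\langle\xi-\xi^-,w\rangle\ge\kappa\|w\|$ on $\mathcal C$. For $w\in N$ we have

$$\langle\xi^-,\varpi w\rangle\le\langle\xi,\varpi w\rangle-\kappa\|\varpi w\|\le\langle\xi,w\rangle+(\|\xi\|+\kappa)\|\varpi w-w\|-\kappa\|w\|.$$

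By (A1), the sum of the last two terms is bounded above on $N$. So we can fix $\ell$, below all KKT values, with $\varpi(N^\ell)\subset U_{t'}$.

By (3.2) there is a compact pair $(X,Y)\subset(\mathcal C,U_t)$ such that $H_*(X,Y)\to H_*(\mathcal C,U_{t'})$ has rank at least $M/2$. On $Y$ we have $\langle\xi,\cdot\rangle\le\langle\xi^+,\cdot\rangle<0$. By (A2), $\iota(Tw)/T\to w$ uniformly on $X$ as $T\to\infty$. Taking first $T$ and then $\ell'$ large, we obtain maps of pairs

$$(X,Y)\xrightarrow{\ w\mapsto\iota(Tw)\ }(N^{\ell'},N^\ell)\xrightarrow{\ \varpi/T\ }(\mathcal C,U_{t'}).$$

Their composition tends uniformly to the inclusion. As $Y$ is compact and $U_{t'}$ is open in $\mathcal C$, for large $T$ the linear homotopy in the coordinate $r-s$ joins it to the inclusion through maps of pairs. Hence $\dim H_*(N^{\ell'},N^\ell)\ge M/2>\nu$, which contradicts Lemma 2.2.

Finally, every open dense set meets $O$ in a non-empty open set. So $\mu(N)\ge M/2$. □

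**Remark 3.1.** *If $N$ is semialgebraic, then $\Lambda$ is semialgebraic of dimension $2m$, so the objectives with infinitely many KKT points are nowhere dense. In this case, and also whenever $\mu(N)<\infty$, all objectives in an open dense subset of $O$ have at least $M/2$ non-degenerate KKT points. Proposition 2.1 applies to each of them.*

From now on $K$ is generated by $\{1\}\times\Omega$, where $\Omega\subset\mathbb R^k$ is a convex body with $0$ in its interior. We take $\zeta=(e_0,e_0)$, where $e_0,\dots,e_k$ is the canonical basis.

If $\partial\Omega$ is $C^1$, let $\mathbf n(u)$ be its outer normal, scaled so that $\langle\mathbf n(u),u\rangle=1$. The points of $L$ with $r\ne0$ and $s\neq0$ are

$$\big(\alpha(1,u),\,(1-\alpha)(1,-\mathbf n(u))\big),\qquad0<\alpha<1,\quad u\in\partial\Omega.$$

On them $\xi_0=(c,d)$ takes the value $\alpha a(u)+(1-\alpha)b(u)$, where

$$a(u)=\langle c,(1,u)\rangle,\qquad b(u)=\langle d,(1,-\mathbf n(u))\rangle.$$

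**Lemma 3.1.** *Let $\partial\Omega$ be $C^1$, and $C^\infty$ near $\bar u$. Suppose that $a(\bar u)=b(\bar u)=0$ and that the differentials on $\partial\Omega$ satisfy $Db(\bar u)=-\lambda\,Da(\bar u)\ne0$ with $\lambda>0$. If $\bar u$ is a non-degenerate critical point of $b$ on $\partial\Omega\cap\{a=0\}$, then $(\alpha,u)=(\lambda/(1+\lambda),\bar u)$ is a Morse contact.*

*Proof:* Use coordinates $(a,v)$ on $\partial\Omega$. The function $\alpha a+(1-\alpha)b$ and its gradient vanish at the given point. In the variables $(\alpha,a,v)$, the first row of its Hessian is $(0,1+\lambda,0)$. So the determinant is $-(1+\lambda)^2\det((1-\alpha)\nabla^2_{vv}b)\ne0$, and the Morse lemma applies. □

### 3.1. Case $2<p<\infty$

**Theorem 3.2.** *Let $2<p<\infty$ and $k=k_1+k_2+k_3$, where the $k_j$ are positive integers and $k_2\ne k_3$. Then*

$$\mu(K_p)\ge\frac12\,\frac{k!}{k_1!\,k_2!\,k_3!}.$$

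*Proof:* Here $\mathbf n(u)=u^{\langle p-1\rangle}$. Consider the function

$$h(y)=(p-1)|y|^{p-2}-y^{\langle p-1\rangle},\qquad h'(y)=(p-1)\,y^{\langle p-3\rangle}(p-2-y)\quad(y\ne0).$$

It decreases from $+\infty$ to $0$ on $(-\infty,0]$, increases on $[0,p-2]$, and then decreases to $-\infty$. For $0<\lambda<h(p-2)$, the equation $h=\lambda$ therefore has three simple roots

$$y_1<0<y_2<p-2<y_3.$$

Let $\bar v\in\mathbb R^k$ have $k_j$ coordinates equal to $y_j$. Put $R=\|\bar v\|_p$ and use the variable $v=Ru$. Choose

$$c=\Big(-\sum_i\bar v_i,\ R\,\mathbf 1\Big),\qquad d=\Big(\sum_i\bar v_i^{\langle p-1\rangle},\ R^{p-1}\mathbf 1\Big).$$

Then

$$a=\sum_i(v_i-\bar v_i),\qquad b=\sum_i\big(\bar v_i^{\langle p-1\rangle}-v_i^{\langle p-1\rangle}\big).$$

The Lagrangean $b+\lambda a+\frac1p\|v\|_p^p$ has partial derivatives $\lambda-h(v_i)$, which vanish at $\bar v$. So $Db=-\lambda\,Da$ at $\bar v$ on the sphere $\|v\|_p=R$. Moreover $Da\neq0$ there, because $\bar v$ is not a constant vector.

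The Hessian of the Lagrangean is $-S$, with $S=\operatorname{diag}(h'(\bar v_i))$. We need it to be non-singular on $\ker E^T$, where $E=[\mathbf 1,\bar v^{\langle p-1\rangle}]$. This is equivalent to $\Delta=\det(E^TS^{-1}E)\neq0$. With $\pi_j=y_j^{\langle p-1\rangle}$, the Cauchy–Binet formula gives

$$\Delta=\sum_{1\le j<l\le3}\frac{k_jk_l\,(\pi_j-\pi_l)^2}{h'(y_j)\,h'(y_l)}.$$

Let $\lambda\uparrow h(p-2)$. Then $y_1$ tends to some $y_*<0$, while $y_2$ and $y_3$ tend to $p-2$. Since $h''(p-2)<0$, we have

$$h'(y_2)\to0,\qquad h'(y_3)/h'(y_2)\to-1,\qquad\pi_3-\pi_2=O(h'(y_2)).$$

Hence

$$h'(y_2)\,\Delta\to\frac{k_1(k_2-k_3)\big(y_*^{\langle p-1\rangle}-(p-2)^{p-1}\big)^2}{h'(y_*)}\ne0.$$

So we can fix $\lambda$ with $\Delta\ne0$. No coordinate of $\bar v$ vanishes, so $\partial\Omega$ is smooth near $\bar v/R$, and Lemma 3.1 gives a Morse contact.

The objective $(c,d)$ does not change when $\bar v$ is permuted. It therefore has at least $k!/(k_1!k_2!k_3!)$ Morse contacts, and Theorem 3.1 applies. □

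For $k\ge4$ we can take all $|k_j-k/3|\le1$. Stirling's formula then gives the lower bound in Theorem 1.1(c). Smaller $k$ are covered by $\mu\ge1$. The number in the introduction comes from $(k_1,k_2,k_3)=(7,7,6)$.

### 3.2. Case $p=\infty$

**Theorem 3.3.** *For all $k\geq1$, $\ \mu(K_\infty)\ge\frac12\binom k{\lfloor k/2\rfloor}$.*

*Proof:* Put $j=\lfloor k/2\rfloor$, $c=(k-2j,\mathbf 1)$ and $d=(0,\mathbf 1)$. Let $u\in\{-1,1\}^k$ have exactly $j$ positive entries.

Near the point $((1,u),0)$ of $L$, the only inequalities of $K_\infty$ that can be active are $y_i=r_0-u_ir_i\ge0$. So there $L$ is given by

$$s=\sum_i\sigma_i(e_0-u_ie_i),\qquad0\le y_i\perp\sigma_i\ge0,\qquad r_0=1-\sum_i\sigma_i,$$

and the numbers $z_i=y_i-\sigma_i$ form a chart. Using $r_i=u_i(r_0-y_i)$ and $\sum_iu_i=2j-k$, we find

$$\langle c,r\rangle+\langle d,s\rangle=-\sum_iu_i(y_i+\sigma_i)=-\sum_iu_i|z_i|.$$

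In the coordinates $z_i^{\langle1/2\rangle}$ this has the form required by Definition 3.1. There are $\binom kj$ choices of $u$, and Theorem 3.1 applies. □

This gives the lower bound in Theorem 1.1(b).

### 3.3. Case $m=4$

Over general cones, no bound in terms of the dimension is possible.

**Example 3.1.** *For every integer $j\geq1$ there are cones $K\subset\mathbb R^4$, arbitrarily close to $K_2$ and with analytic boundary outside $0$, such that $\mu(K)\ge j/2$.*

For small $\varepsilon>0$, take the convex body

$$\Omega=\{u\in\mathbb R^3\mid\|u\|\le2,\ \ \|u\|^2+2\varepsilon u_3\operatorname{Re}(u_1+iu_2)^j\le1\}.$$

Choose $(c,d)$ so that $a=u_3$ and $b=\varepsilon-\mathbf n_3$. The curve $\partial\Omega\cap\{a=0\}$ is the circle $(\cos\phi,\sin\phi,0)$. On it $b=\varepsilon(1-\cos j\phi)$, which has $j$ non-degenerate minima with value $0$. At these points $Db=-\lambda\,Da$, and $\lambda\to1$ as $\varepsilon\to0$. Lemma 3.1 gives $j$ Morse contacts. □

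## 4. THE KKT POINTS OF THE BARRIER SMOOTHING

In this section $p\ge2$ is rational or infinite. We show that the conic analogue of $\mathcal Q_\tau$, a barrier smoothing as in [6], attains the lower bounds up to a polynomial factor.

Put $\epsilon_0=1$ and $\epsilon_i=-1$ for $i\ge1$. For finite $p$, let $P(r)=\sum_{i=0}^k\epsilon_i|r_i|^p$. On $\operatorname{int}K_p$ define

$$F=-\tfrac1p\log P\quad(p<\infty),\qquad F=-\sum_{i=1}^k\log(r_0^2-r_i^2)\quad(p=\infty),$$

and put $N_F=\{(r,-\nabla F(r))\mid r\in\operatorname{int}K_p\}$.

**Lemma 4.1.** *The set $N_F$ is admissible and semialgebraic.*

*Proof:* The function $F$ is convex. For finite $p$ this holds because the set $\{(r_0,u,y)\mid y\geq0,\ \|(u,y)\|_p\le r_0\}$ is convex, so that $P^{1/p}$ is concave. Also $F\to\infty$ at $\partial K_p$.

The gradient of $F$ is semialgebraic, $C^1$, and analytic where no $r_i$ vanishes. This gives (A3).

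The point of $N_F$ with $r-s=z$ has $r=\operatorname{prox}_F(z)$. So $N_F$ is a continuous graph over $z\in\mathbb R^m$, and it is closed. As $t\downarrow0$, the non-expansive maps $\operatorname{prox}_{tF}$ converge pointwise to the projection onto the closure of the domain of $F$ [5, Theorem 2.2]. Hence they converge to $\Pi$ uniformly on the unit sphere. Since $\nabla F$ is homogeneous of degree $-1$,

$$\operatorname{prox}_F(z)=\|z\|\operatorname{prox}_{F/\|z\|^2}(z/\|z\|)=\Pi z+o(\|z\|).$$

This gives (A1) and (A2). □

The KKT points of $(c,d)$ on $N_F$ are the solutions of $c=\nabla^2F(r)d$. The map $(r,d)\mapsto(\nabla^2F(r)d,d)$ is semialgebraic between sets of dimension $2m$. So, for $(c,d)$ in an open dense set, its fibre is finite and misses the lower-dimensional set $\{\langle d,\nabla F(r)\rangle=0\}$. From now on we consider only such objectives, and we also assume that all $c_i\ne0$.

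In both cases below, homogeneity reduces the KKT system to equations coupled by a single scalar. The following lemma, proved in Appendix A, counts their solutions.

**Lemma 4.2.** *For $i=0,\dots,m-1$, let $\phi_i,g_i$ be real functions on an interval. Suppose that their graphs are semialgebraic, each described by at most $D$ polynomials of degree at most $D$. If every $\phi_i$ takes each value at most $q$ times, then the system*

$$\phi_i(y_i)=\lambda\quad(i=0,\dots,m-1),\qquad\sum_ig_i(y_i)=0$$

*has at most $C_D\,m^6q^m$ isolated solutions $(y,\lambda)$.*

### 4.1. Case $2\le p<\infty$

**Theorem 4.1.** *If $p>2$ is rational, then $\mu(N_F)\le C_p\,k^63^k$. If $p=2$, then $\mu(N_F)=1$.*

*Proof:* Put $\theta=-\langle d,\nabla F(r)\rangle=\sum_i\epsilon_id_ir_i^{\langle p-1\rangle}/P(r)$. The objective on $N_F$ is $\langle c,r\rangle+\theta$. Its critical points are given by

$$\epsilon_ic_iP(r)=|r_i|^{p-2}\big(p\theta r_i-(p-1)d_i\big),\qquad i=0,\dots,k.$$

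At all of them $\theta\ne0$. Substitute $y=\theta r$ and $\lambda=P(r)|\theta|^{p-2}$. These equations and the definition of $\theta$ become

$$\epsilon_ic_i\lambda=|y_i|^{p-2}\big(py_i-(p-1)d_i\big),\qquad\sum_i\epsilon_i\big(|y_i|^p-d_iy_i^{\langle p-1\rangle}\big)=0.\tag{4.1}$$

Conversely, a solution of (4.1) with $\lambda>0$ and $P(y)>0$ comes from exactly one critical point. This point is $r=y/\theta$, with $\theta=\operatorname{sgn}(y_0)\sqrt{P(y)/\lambda}$. The two inequalities are open conditions, so the finitely many critical points give distinct isolated solutions of (4.1).

Let $p>2$. For $y_i\neq0$, the right-hand side of the $i$-th equation has derivative

$$(p-1)\,y_i^{\langle p-3\rangle}\big(py_i-(p-2)d_i\big).$$

So it consists of at most three strictly monotone pieces. Lemma 4.2 applies with $q=3$ and with $D$ depending only on $p$.

Let $p=2$. Then $y_i=(d_i+\epsilon_ic_i\lambda)/2$, and the last equation reads $\lambda^2P(c)=P(d)$. If $P(c)\ne0$, it has at most one positive root. □

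The computation for $p=2$ is essentially that of the Nesterov–Todd scaling point [15].

### 4.2. Case $p=\infty$

**Theorem 4.2.** *For $p=\infty$, $\ \mu(N_F)\le C\,k^62^k$.*

*Proof:* We may assume that $d_0\ne\pm d_i$ for all $i\geq1$. Put $y_0=\lambda=r_0^2$. For $i\ge1$ put $y_i=r_i/r_0\in(-1,1)$ and

$$A_i^\pm(y_i)=\frac{d_0\pm d_i}{(1\pm y_i)^2}.$$

The critical points are given by

$$c_i\lambda=A_i^+(y_i)-A_i^-(y_i)\quad(i\ge1),\qquad c_0y_0=\sum_{i\ge1}\big(A_i^+(y_i)+A_i^-(y_i)\big).$$

If $d_0+d_i$ and $d_0-d_i$ have the same sign, $A_i^+-A_i^-$ is strictly monotone. Otherwise it is strictly convex or strictly concave. Lemma 4.2 applies with $q=2$. □

This completes the proof of Theorem 1.1.

**Remark 4.1.** *For $p=\infty$ the scheme is $\mathcal Q_{\tau^2}$ itself, applied to the ordinary affine constraints $0\le r_0\pm r_i\perp\sigma_i^\pm\ge0$, with $s=\sum_{i,\pm}\sigma_i^\pm(e_0\pm e_i)$. By the proof of Theorem 3.3 and Remark 3.1, for an open set of linear objectives it has at least $\frac12\binom k{\lfloor k/2\rfloor}$ non-degenerate critical points tending to $0$. So linearity of the constraints cannot replace MPCC-LICQ in [3, Theorem 4.3], even generically.*

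## 5. CONCLUSIONS

The uniqueness enjoyed by $\mathcal Q_\tau$ depends on the cone. At the vertex it extends generically to the second-order cone. For every other $p$-order cone, each admissible scheme produces exponentially many KKT points, and no open dense condition on the multipliers prevents this. For rational or infinite $p$, the barrier smoothing is optimal up to a polynomial factor.

The lower bounds count all KKT points, including saddle points, and give no information on the number of local minimisers. They do not cover schemes that violate LICQ or are not self-similar. For irrational $p$ the lower bound holds, but we have not proved a matching upper bound. The exact polynomial factors also remain open.

## A PROOF OF LEMMA 4.2

All implied constants depend only on $D$. We use Pólya's theorem [16]: if the Wronskians $W(f_1,\dots,f_j)$, $1\le j\le\nu$, of real analytic functions have no zero on an interval, then every non-trivial real combination of $f_1,\dots,f_\nu$ has at most $\nu-1$ zeros there.

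**Reduction to one variable.** Apply semialgebraic cell decomposition [2] to each index $i$ separately. It gives a constant $e=e(D)$ and at most $e$ real breakpoints with the following property. Between breakpoints, the solutions of $\phi_i(y_i)=\lambda$ form at most $q$ analytic branches $y_i(\lambda)$. Each function $g_i(y_i(\lambda))$ is analytic and is a root of one square-free real polynomial $Q_i(\lambda,\cdot)$, of total degree at most $e$.

Let $\Sigma\subset\mathbb C$ consist of all breakpoints and all zeros of the leading coefficients and discriminants of the $Q_i$. Then $|\Sigma|=O(m)$. Each real $\lambda\in\Sigma$ contributes at most $q^m$ solutions.

Fix an interval $J$ of $\mathbb R\setminus\Sigma$ and one of the at most $q^m$ choices of branches. Put $g=\sum_ig_i(y_i(\lambda))$. If $g\equiv0$, this choice gives no isolated solution. So it suffices to show that otherwise $g$ has $O(m^5)$ zeros in $J$.

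**A basis.** Let $V_i$ be the complex span of all roots of $Q_i$, regarded as analytic functions near $J$. Since $Q_i$ is real, $V_i$ is spanned by functions that are real on $J$. Choose such functions to form a basis of $V_0$, extend it by such functions from $V_1$ to a basis of $V_0+V_1$, and so on.

We obtain linearly independent $f_1,\dots,f_\nu$, with $\nu\le em$, whose real span contains $g$. As they are analytic, no Wronskian $W_j=W(f_1,\dots,f_j)$ vanishes identically.

**Zeros of the Wronskians.** Suppose that $f_j$ was taken from $V_i$, and let $f_1,\dots,f_l$ be the basis of $V=V_0+\dots+V_{i-1}$. Analytic continuation $\sigma$ along a loop in $\mathbb C\setminus\Sigma$ permutes the roots of each polynomial. So $\sigma$ preserves $V$, and $\sigma^{e!}$ is the identity on $V$. Moreover,

$$\sigma W_j=\det(\sigma|_V)\;W(f_1,\dots,f_l,\sigma f_{l+1},\dots,\sigma f_j).$$

The first factor is an $e!$-th root of unity. The second depends only on how $\sigma$ permutes the roots of $Q_i$. Hence $W_j^{e!}$ has at most $e!$ distinct continuations. Their product $R_j$ is single-valued and holomorphic on $\mathbb C\setminus\Sigma$, and it is not identically zero.

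By Puiseux expansion, the $t$-th derivative of a root is $O(|\lambda-\lambda_0|^{-e-t})$ near $\lambda_0\in\Sigma$ and $O(|\lambda|^e)$ near infinity. In these two estimates only the exponents need to be uniform. So $R_j$ is rational, with a pole of order $O(m^2)$ at worst at each of the $O(m)$ points of $\Sigma\cup\{\infty\}$. Therefore $R_j$, and with it $W_j$, has $O(m^3)$ zeros in $J$.

**Conclusion.** The zeros of $W_1,\dots,W_\nu$ cut $J$ into $O(m^4)$ intervals. By Pólya's theorem, $g$ has fewer than $\nu=O(m)$ zeros in each of them. Adding the cut points gives $O(m^5)$ zeros. □
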